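\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Double Amplification for Federated Learning in the Shuffle Model, With or Without Dummy Padding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparsified federated learning, each of $n$ users perturbs $k$ of the $d$ coordinates of a local update and sends them to a shuffler. The double amplification theorem of FLAME (Liu et al., 2021) bounds the central privacy of this protocol when the shuffler pads every dimension to $n_p$ values. We show that the stated bound is false, and we determine the correct one. For $k\le d/2$, a per-coordinate budget $\epsilon_{lk}$ and a wide range of parameters, the worst-case central privacy is
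\[
\epsilon_c=\Theta\big(\mu\sqrt{\log(1/\delta_c)}+\mu^2\big),\qquad
\mu=\frac{(e^{\epsilon_{lk}/2}-1)\,k}{\sqrt{nk+dn_p}}.
\]
Our main theorem is the case $n_p=0$. Amplification holds with no dummies and no dependence on $d$, even though the messages of one user are dependent. It also holds when the exponential mechanism chooses the coordinates from the data. For the padded protocol, we give a bound for every data-dependent selection rule. It is tight along a scale that runs from uniform sampling to Top-$k$ selection.
\end{abstract}

\section{Introduction}
Federated Learning (FL) trains a model from updates computed on users' devices. In the shuffle model of differential privacy, these updates are perturbed locally and anonymized before they reach the analyzer. Anonymity amplifies the local guarantee \cite{erlingsson,cheu,blanket}, and the optimal order of amplification is known when every user sends one message \cite{clones}.

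Model updates have many coordinates. In the SS-Double protocol of FLAME \cite{flame}, a user samples $k=\beta d$ coordinates without replacement and perturbs each with budget $\epsilon_{lk}=\epsilon_l/k$. The shuffler fills every dimension with dummies up to size $n_p$. The main result of that paper (Theorem 4 and Corollary 3) states
\begin{equation}\label{eq:flame}
\epsilon_c=O\Big((1\wedge\epsilon_{lk})\,e^{\epsilon_{lk}}\,\beta^{3/2}\sqrt{\tfrac{d}{n_p}\log\tfrac{\beta d}{\delta_c}\log\tfrac{\beta^2d}{\delta_c}}\Big).
\end{equation}
The same guarantee is stated for SS-Topk, which selects the $k$ largest coordinates.

Later work treats related protocols in two ways. One makes a user's messages independent, so that single-message bounds compose \cite{chen,girgis}. The other analyzes uniform $k$-out-of-$d$ allocation when the number of contributions to each dimension is hidden \cite{alloc,dong} or masked by dummies \cite{dummies}. Neither covers sampling without replacement when the exact counts are visible, or allocation probabilities that depend on the data. For the unpadded protocol, the best bound we know is of order at least $\sqrt{d/n}$ \cite{scott}, which gives nothing when $d\gg n$. We make the following contributions.

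\begin{itemize}
\item \textbf{No padding is needed.} Without dummies, the protocol is private at the scale $\mu=(e^{\epsilon_{lk}/2}-1)\sqrt{k/n}$ for every $d\ge2k$ (Theorem~\ref{thm:main}). The case $k=1$ recovers the optimal single-message order. The theorem also allows selection by the exponential mechanism.
\item \textbf{Every selection rule is covered under padding.} We measure a rule by an effective pool size $D\in[k,d]$ and obtain the scale $(e^{\epsilon_{lk}/2}-1)k/\sqrt{Dn_p}$, with explicit constants (Theorem~\ref{thm:pad}).
\item \textbf{The bounds are optimal.} Theorem~\ref{thm:lower} matches both scales up to universal constants. Compared with \eqref{eq:flame}, the correct bound has $e^{\epsilon_{lk}/2}$ in place of $e^{\epsilon_{lk}}$, one logarithm in place of two, and $n_p+\beta n$ in place of $n_p$. It has $\beta$ in place of $\beta^{3/2}$. This last change is forced, because \eqref{eq:flame} is false (Proposition~\ref{prop:false}).
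\end{itemize}

\section{Preliminaries}
Throughout, $C$ and $c$ denote large and small positive universal constants, which may change between occurrences. Logarithms are natural, and $L=\log(1/\delta_c)\ge1$.

\subsection{The Curator and Local Models}
A mechanism $\mathcal M$ is $(\epsilon_c,\delta_c)$-DP if $\Pr[\mathcal M(X)\in A]\le e^{\epsilon_c}\Pr[\mathcal M(X')\in A]+\delta_c$ for all events $A$ and all datasets $X,X'$ that differ by replacing one user's input. We call that user the \emph{target}. A randomizer $\R$ is $\epsilon_{lk}$-LDP if $\R(y|v)\le K\,\R(y|v')$ for all $y,v,v'$, where
\[
K=e^{\epsilon_{lk}}>1.
\]

The \emph{blanket} of $\R$ \cite{blanket} is the distribution $\omega$ defined by $\gamma\,\omega(y)=\inf_v\R(y|v)$. Put $w_v=\R(\cdot|v)/\omega$ and $\chi=\sup_v\E_\omega(w_v-1)^2$. Then $\E_\omega w_v=1$, and
\begin{equation}\label{eq:w}
\tfrac1K\le\gamma\le w_v\le\gamma K\le K,\qquad |w_v-1|\le\gamma(K-1),\qquad \chi\le\gamma(\sqrt K-1)^2 .
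\end{equation}
For the last bound, $\E_\omega(w_v-\gamma)(\gamma K-w_v)\ge0$ gives $\chi\le(1-\gamma)(\gamma K-1)=\gamma(K+1-\gamma K-1/\gamma)$, and $\gamma K+1/\gamma\ge2\sqrt K$. We write the proofs for discrete outputs. For continuous outputs, read probabilities as densities.

\subsection{The Shuffle Model}
A user with input $x=(x_1,\dots,x_d)$ draws a $k$-subset $I\subseteq[d]$ from a \emph{selection rule}, which may depend on $x$. The user's \emph{report} consists of the messages $(j,y_j)$ for $j\in I$, with independent values $y_j\sim\R(\cdot|x_j)$. Users act independently.

The shuffler $\Sh$ outputs the multiset of all $nk$ messages. The padding shuffler $\Sh_p$ also adds independent dummies $(j,y)$, $y\sim\omega$, until every dimension $j$ holds at least $n_p$ messages. Thus $\Sh_p$ is a post-processing of $\Sh$. SS-Double is uniform selection followed by $\Sh_p$.

This is the dimension-level view analyzed in \cite{flame}. Our upper bounds need the $k$ messages of a report to be unlinked. Our lower bounds also hold if reports are shuffled as bundles, since that reveals more.

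\subsection{Concentration and Chaining Properties}
Write $Z\in\Gamma(\sigma,\tau)$ if $\E Z=0$ and $\log\E e^{\xi Z}\le\sigma^2\xi^2/(2(1-\tau|\xi|))$ whenever $\tau|\xi|<1$. We use the following standard facts \cite[Ch.~2]{blm}.
\begin{itemize}
\item If $Z\in\Gamma(\sigma,\tau)$, then $\Pr[\pm Z>\sigma\sqrt{2u}+\tau u]\le e^{-u}$ for each sign and all $u>0$.
\item A sum of independent centered variables with total variance at most $\sigma^2$, each at most $3\tau$ in absolute value, is in $\Gamma(\sigma,\tau)$ (Bernstein).
\item For independent summands with a common $\tau$, the parameters $\sigma^2$ add. The sum of two possibly dependent variables in $\Gamma(\sigma,\tau)$ is in $\Gamma(2\sigma,2\tau)$.
\end{itemize}
We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. It is monotone in the absolute value of its argument, and $Z-\E Z\in\Gamma(C\|Z\|_{\psi_2},0)$ \cite[Ch.~2]{vershynin}.

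\begin{lemma}\label{lem:event}
Let $Z\in\Gamma(\sigma,\tau)$, $u>0$, $t(u)=\sigma\sqrt{2u}+\tau u$ and $\eta=e^{-u}/u$. Every event $A$ satisfies $|\E[\one_AZ]|\le t(u)(\Pr[A]+\eta)$.
\end{lemma}
\begin{proof}
We have $\pm\E[\one_AZ]\le t(u)\Pr[A]+\E(\pm Z-t(u))_+$. Since $t$ is concave and $t(0)=0$, the last term is at most $\int_u^\infty e^{-v}t'(v)\,dv\le t'(u)e^{-u}\le t(u)\eta$.
\end{proof}

The next lemma is a form of the usual group privacy argument.

\begin{lemma}\label{lem:chain}
Let $\eta=e^{-u}/u$ and $t_1,\dots,t_k\in[0,1)$. Suppose that distributions $P_0,\dots,P_k$ satisfy
\begin{equation}\label{eq:step}
|P_r(A)-P_{r-1}(A)|\le t_r\big(\max\{P_r(A),P_{r-1}(A)\}+\eta\big)
\end{equation}
for all $r$ and $A$. Suppose the same holds for $P'_0,\dots,P'_k$, where $P'_0=P_0$.
\begin{enumerate}
\item[(a)] With $\epsilon=-2\sum_r\log(1-t_r)$, we have $P_k(A)\le e^\epsilon P'_k(A)+(e^\epsilon-1)\eta$.
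\item[(b)] Suppose also that $u=(\sqrt L+4C_0\mu)^2$, $\max_rt_r\le1/2$ and $\sum_rt_r\le C_0\mu\sqrt u$ for some $C_0,\mu\ge0$. Then $\epsilon\le4C_0\mu\sqrt L+16C_0^2\mu^2$ and $(e^\epsilon-1)\eta\le e^{-L}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:step}, the numbers $P_r(A)+\eta$ and $P_{r-1}(A)+\eta$ are within a factor $1/(1-t_r)$ of each other. Multiplying along both chains gives (a). In (b), $\epsilon\le4\sum_rt_r\le4C_0\mu\sqrt u$. Hence $u-\epsilon\ge\sqrt{uL}\ge L$, and $u\ge1$.
\end{proof}

\section{Double Amplification without Padding}
\paragraph{Intuition.}
A single message of the target hides among about $nk$ others. Replacing it by noise should cost about $1/\sqrt{nk}$ in privacy, so replacing all $k$ messages should cost about $\sqrt{k/n}$. We prove this for the following rules.

\begin{definition}
A random subset $I$ of fixed size is \emph{$\Lambda$-weighted} if $\Pr[I]\propto\prod_{j\in I}\lambda_j$ for weights $\lambda_j\in[1,\Lambda]$. A selection rule is $\Lambda$-weighted if this holds for every input $x$, with weights that may depend on $x$ arbitrarily.
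\end{definition}

Uniform sampling has $\Lambda=1$. In general, this is the exponential mechanism \cite{mt} with an additive score, and the report is $k(\epsilon_{lk}+2\log\Lambda)$-LDP. For example, one may give weight $\Lambda$ to the largest coordinates and weight $1$ to the rest.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $k\le d/2$, and let the selection rule be $\Lambda$-weighted. Put
\[
\mu=\Lambda^2(\Lambda\sqrt K-1)\sqrt{k/n},
\]
and suppose that $\Lambda^6(L+\mu^2)\le c\,n\min\{1,k/K\}$. Then the output of $\Sh$ is $(\epsilon_c,\delta_c)$-DP with
\[
\epsilon_c\le C\big(\mu\sqrt L+\mu^2\big).
\]
The same holds for $\Sh_p$ with any $n_p$.
\end{theorem}

If $\log\Lambda\le\min\{1,\epsilon_{lk}\}$, then $\mu=\Theta((\sqrt K-1)\sqrt{k/n})$. Such data-dependent selection therefore costs only a constant factor.

\paragraph{Challenge.}
The messages that provide the cover are dependent, because no user repeats an index. Once $k\gg\sqrt d$, sampling with and without replacement are far apart in total variation. We also cannot condition on the other users' index sets, since the visible counts would then reveal the target's indexes.

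\paragraph{Message Exchange.}
The analyzer's view does not change when two users exchange one message each. We use these exchanges to build statistics that have mean zero given the view. Subtracting them from the likelihood ratio leaves an average with one independent term per user. We first record three properties of weighted subsets.

\begin{lemma}\label{lem:weighted}
Let $I$ be a $\Lambda$-weighted $k$-subset of $[d]$.
\begin{enumerate}
\item[(a)] $k/(\Lambda d)\le\Pr[j\in I]\le\Lambda k/d$ for every $j$.
\item[(b)] If $k\le d/2$ and $j\ne l$, then $\Pr[j\notin I,\ l\in I]\ge k/(2\Lambda^2d)$.
\item[(c)] If $f\in\mathbb R^d$ and $U=\sum_{j\in I}f_j$, then $\|U-\E U\|_{\psi_2}\le C\min\{\|f\|_2,\sqrt k\,\|f\|_\infty\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Transposing $j$ and $l$ changes the probability of a set by a factor of at most $\Lambda$. So the inclusion probabilities are within a factor $\Lambda$ of each other, and they sum to $k$.

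(b) Given $l\in I$, the complement of $I$ is a $(d-k)$-subset of $[d]\setminus\{l\}$ with weights $\Lambda/\lambda_j\in[1,\Lambda]$. By (a), it contains $j$ with probability at least $1/(2\Lambda)$. Multiply by $\Pr[l\in I]\ge k/(\Lambda d)$.

(c) By splitting $f$ into two parts we may assume $f\ge0$. The indicators $\one_{j\in I}$ are independent Bernoulli variables conditioned on their sum, so they are negatively associated \cite{jp,bbl}. Hence, for every real $\xi$,
\[
\E e^{\xi(U-\E U)}\le\prod_j\E e^{\xi f_j(\one_{j\in I}-\Pr[j\in I])}.
\]
Hoeffding's lemma bounds the product by $\exp(\xi^2\|f\|_2^2/8)$. If $|\xi|\|f\|_\infty\le1$, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ bounds it by $\exp(\xi^2k\|f\|_\infty^2)$. For larger $|\xi|$, the left side obeys this last bound because $|U-\E U|\le k\|f\|_\infty$.
\end{proof}

\paragraph{Privacy Analysis.}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
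Put $\alpha=\Lambda\sqrt K-1$ and $\kappa=\Lambda^2\alpha$. Both $(\Lambda-1)\sqrt K$ and $\Lambda(\sqrt K-1)$ are at most $\alpha$.

\emph{Step 1: hybrids.} Let $x$ be the target's input, and list the target's messages in uniformly random order. Hybrid $r$ keeps the first $r$ messages. It replaces the rest by a uniform $(k-r)$-subset of the other $d-r$ indexes, with independent values from $\omega$. Let $P_r$ be the resulting law of the shuffled multiset. Then $P_k$ is the true law, and $P_0$ does not depend on $x$. We will verify \eqref{eq:step}.

Fix $r$ and condition on the first $r-1$ messages $T$. Their law is the same in hybrids $r-1$ and $r$. Let $G$ be the set of indexes not used by $T$, and put $g=|G|$ and $s=k-r+1$. Then $g-s=d-k\ge d/2$. Let $p_j$ be the conditional probability that the true $r$-th index is $j$. The remaining true indexes form a $\Lambda$-weighted $s$-subset of $G$, so $gp_j\in[1/\Lambda,\Lambda]$ by Lemma~\ref{lem:weighted}(a).

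For a message $a=(j,y)$ with $j\in G$, define
\[
\rho(j)=gp_j-1,\quad \zeta(a)=gp_j\,(w_{x_j}(y)-1),\quad \psi(a)=\rho(j)+\zeta(a),\quad \phi(a)=\frac{\rho(j)}g+\frac{\zeta(a)}{g-s}.
\]
Then $\sum_{j\in G}\rho(j)=0$, $|\rho|\le\Lambda-1$, and $\E_{y\sim\omega}\zeta(j,y)=0$.

Let $B$ be the set of the target's $s$ messages outside $T$, and let $J$ be its index set. Let $Q$ be the joint law of $B$ and the other users' reports in hybrid $r-1$. Under $Q$, the set $J$ is uniform and the values in $B$ are drawn from $\omega$. In hybrid $r$, any element of $B$ may be the true $r$-th message. Since $\binom gs/\binom{g-1}{s-1}=g/s$, the density of hybrid $r$ with respect to $Q$ is
\[
\frac1s\sum_{(j,y)\in B}gp_j\,w_{x_j}(y)=1+\Psi,\qquad\text{where }\Psi=\frac1s\sum_{a\in B}\psi(a).
\]
For every event $A$ determined by the shuffled multiset, it follows that
\begin{equation}\label{eq:diff}
P_r(A|T)-P_{r-1}(A|T)=\E_Q[\one_A\Psi].
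\end{equation}

\emph{Step 2: exchanges.} Let $i$ be another user, with report $S_i$, index set $I_i$ and weights $\lambda_{i,l}$. Let $w_{i,l}$ be the density with respect to $\omega$ of this user's value in dimension $l$. Put $q_i(j,l)=\Pr[j\notin I_i,\ l\in I_i]$.

Call a pair $a=(j,y)\in B$, $b=(l,z)\in S_i$ \emph{admissible} if $j\notin I_i$ and $l\in G\setminus J$. Define
\[
X_i=\frac1s\sum_{(a,b)\text{ admissible}}\frac{\phi(a)-\phi(b)}{q_i(j,l)\,w_{i,l}(z)}.
\]
We claim that
\begin{equation}\label{eq:two}
\E_Q[X_i\mid B]=\Psi\qquad\text{and}\qquad\E_Q[\one_AX_i]=0 .
\end{equation}
For the first identity, average over $z$ and then over $I_i$. This gives
\[
s\,\E_Q[X_i\mid B]=\sum_{a\in B}\sum_{l\in G\setminus J}\Big(\phi(a)-\frac{\rho(l)}g\Big)
=(g-s)\sum_{a\in B}\phi(a)+\frac sg\sum_{j\in J}\rho(j)=\sum_{a\in B}\psi(a).
\]

For the second identity, fix the reports of all remaining users and consider the map
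\[
(B,S_i,a,b)\mapsto(B-a+b,\ S_i-b+a,\ b,\ a).
\]
It is an involution on tuples in which the pair is admissible. It preserves the shuffled multiset and changes the sign of $\phi(a)-\phi(b)$. Moreover, the weight $Q(B,S_i)/(q_i(j,l)\,w_{i,l}(z))$ equals
\[
\binom gs^{-1}\cdot
\frac{\prod_{l'\in I_i-l}\lambda_{i,l'}}{e_{k-1}\big((\lambda_{i,l'})_{l'\notin\{j,l\}}\big)}\cdot
\omega(y)\,\omega(z)\prod_{(j',y')\in B-a}\omega(y')\prod_{(l',z')\in S_i-b}w_{i,l'}(z')\,\omega(z'),
\]
where $e_{k-1}$ is the elementary symmetric polynomial. The map fixes $B-a$, $S_i-b$ and the unordered pair $\{a,b\}$, so it preserves this weight. The terms of $\E_Q[\one_AX_i]$ therefore cancel in pairs.

Combining \eqref{eq:diff} and \eqref{eq:two}, we obtain
\begin{equation}\label{eq:Z}
P_r(A|T)-P_{r-1}(A|T)=\E_Q[\one_AZ],\qquad Z=\frac1{n-1}\sum_i(\Psi-X_i).
\end{equation}
Given $B$, the $n-1$ terms of $Z$ are independent and centered.

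\emph{Step 3: coefficient bounds.} Fix $B$, and put
\[
W=1+\Psi/2\ge\tfrac12,\qquad h(a)=2(\Lambda-1)+|\zeta(a)|,\qquad \bar h=\frac1s\sum_{a\in B}h(a).
\]
Write $w=w_{x_j}(y)$ for $a=(j,y)$. Then $\psi(a)+2=gp_jw+1\ge\max\{1,\ gp_j(w+1)/\Lambda\}$. By \eqref{eq:w},
\[
\frac{|w-1|}{w+1}\le\frac{K-1}{K+1}\le\frac{2(\sqrt K-1)}{\sqrt K}.
\]
Hence $h(a)\le4\alpha(\psi(a)+2)/\sqrt K$. Also $h(a)\le2(\Lambda-1)+\Lambda(K-1)\le4\alpha\sqrt K$. The average of $\psi+2$ over $B$ is $2W$, so
\begin{equation}\label{eq:h}
\bar h\le\frac{8\alpha W}{\sqrt K},\qquad \frac1s\sum_{a\in B}h(a)^2\le32\alpha^2W\le64\alpha^2W^2 .
\end{equation}
Lemma~\ref{lem:weighted}(b) and $g-s\ge d/2$ give
\begin{equation}\label{eq:coef}
\frac{|\phi(a)-\phi(b)|}{q_i(j,l)}\le\frac{4\Lambda^2}k\big(h(a)+|\zeta(b)|\big),\qquad
\frac{|\phi(a)-\rho(l)/g|}{q_i(j,l)}\le\frac{4\Lambda^2}k\,h(a).
\end{equation}

\emph{Step 4: randomness of the values.} Let $H_i=\E_Q[X_i\mid B,I_i]$. Given $B$ and $I_i$, the variable $X_i$ is a sum of at most $k$ independent terms $V_l$, one for each $(l,z)\in S_i$ with $l\in G\setminus J$. By \eqref{eq:coef},
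\[
|V_l|\le\frac{4\Lambda^2}{k}\cdot\frac{\bar h+|\zeta(l,z)|}{w_{i,l}(z)}.
\]
The value $z$ has law $w_{i,l}\,\omega$, and $w_{i,l}\ge\gamma$. So \eqref{eq:w} and \eqref{eq:h} give
\[
\sqrt{\E V_l^2}\le\frac{4\Lambda^2}k\cdot\frac{\bar h+\Lambda\sqrt\chi}{\sqrt\gamma}\le\frac{40\kappa W}k,\qquad
|V_l|\le\frac{4\Lambda^2}k\big(K\bar h+\Lambda(K-1)\big)\le\frac{48\kappa W\sqrt K}k .
\]
By Bernstein's inequality, $X_i-H_i\in\Gamma(40\kappa W/\sqrt k,\ 32\kappa W\sqrt K/k)$. This holds for every $I_i$, so it also holds given $B$ alone.

\emph{Step 5: randomness of the indexes.} Keep $B$ fixed. We have
\[
H_i=\sum_{a=(j,y)\in B}\one_{j\notin I_i}U_a,\qquad
U_a=\frac1s\sum_{l\in I_i\cap(G\setminus J)}\frac{\phi(a)-\rho(l)/g}{q_i(j,l)}.
\]
Put $f_a=4\Lambda^2h(a)/s$. By \eqref{eq:coef}, $U_a$ is linear in the indicators of $I_i$, with coefficients at most $f_a/k$ in absolute value. Hence $|\E U_a|\le f_a$, and Lemma~\ref{lem:weighted}(c) gives $\|U_a-\E U_a\|_{\psi_2}\le Cf_a/\sqrt k$. Write
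\[
H_i=\sum_a\one_{j\notin I_i}\,\E U_a+\sum_a\one_{j\notin I_i}(U_a-\E U_a).
\]
The first sum is affine in the indicators of $I_i$. After centering, its sub-Gaussian norm is at most $C\|f\|_2$, again by Lemma~\ref{lem:weighted}(c). The second sum has norm at most $C\|f\|_1/\sqrt k\le C\|f\|_2$, by the triangle inequality and $s\le k$.

By \eqref{eq:h}, $\|f\|_2\le32\kappa W/\sqrt s$ and $\|f\|_2\le\|f\|_1\le32\kappa W/\sqrt K$. Therefore
\[
H_i-\Psi\in\Gamma\big(C\kappa W/\sqrt{\max\{s,K\}},\ 0\big).
\]

\emph{Step 6: conclusion.} Combine Steps 4 and 5, and average over the $n-1$ independent users. Lemma~\ref{lem:event}, applied given $B$, yields $|\E_Q[\one_AZ\mid B]|\le Wt_r\,(Q(A|B)+\eta)$, where
\[
t_r=C_1\kappa\left(\sqrt{\frac u{nk}}+\sqrt{\frac u{n\max\{s,K\}}}+\frac{\sqrt K\,u}{nk}\right)
\]
and $C_1$ is universal. Now $\E_QW=1$ and $\E_Q[W\one_A]=\frac12(P_{r-1}(A|T)+P_r(A|T))$. Averaging over $B$ and $T$ in \eqref{eq:Z} proves \eqref{eq:step}.

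Take $C_0=4C_1$ and $u=(\sqrt L+4C_0\mu)^2\le C(L+\mu^2)$. For small $c$, the hypothesis gives $Ku\le nk$, so the third term of $t_r$ is at most the first. Since $\kappa\le\Lambda^3\sqrt K$, it also gives $t_r\le1/2$. Finally, $\sum_{s=1}^ks^{-1/2}\le2\sqrt k$ gives $\sum_rt_r\le C_0\mu\sqrt u$. Lemma~\ref{lem:chain}(b), applied to the chains for the target's two inputs, completes the proof.
\end{proof}

\section{Padding for Top-$k$ and Arbitrary Selection}
\paragraph{Intuition.}
Exact Top-$k$ selection can use a dimension that no other user selects, and then the counts reveal it. Padding hides the counts. The remaining privacy loss depends on how unpredictable each selected index is.

\begin{definition}
Let $k\le D\le d$ and $D_r=D-r+1$. A selection rule is \emph{$D$-spread} if, for every input, the selected set can be listed in a possibly random order $j_1,\dots,j_k$ such that $\Pr[j_r=j\mid j_1,\dots,j_{r-1}]\le1/D_r$ for all $r$ and $j$.
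\end{definition}

Every rule is $k$-spread, as a uniformly random order shows. Uniform sampling is $d$-spread. The rTop-$k$ rule \cite{rtopk}, which samples $k$ of the $D$ largest coordinates uniformly, is $D$-spread.

\paragraph{Privacy Analysis.}
Fix an integer $m\in[1,n_p]$. Let $\delta_o$ be the largest probability, over all inputs, that $n-1$ users put more than $n_p-m$ messages in some dimension.

\begin{theorem}\label{thm:pad}
Let the selection rule be $D$-spread and let $u>0$. Suppose that
\[
t_r=\sqrt{\frac{2\chi u}{mD_r}}+\frac{(K-1)u}{3mD_r}<1\qquad\text{for all }r\in[k].
\]
Then the output of $\Sh_p$ is $(\epsilon_c,\delta_c)$-DP, where
\[
\epsilon_c=-2\sum_{r=1}^k\log(1-t_r),\qquad \delta_c=(e^{\epsilon_c}-1)\frac{e^{-u}}u+\delta_o .
\]
\end{theorem}
\begin{proof}
Condition on the other users' reports. Except with probability $\delta_o$, they leave at least $m$ free places in every dimension. In that case, take a $d\times m$ table $(Y_{j,i})$ of independent draws from $\omega$, and let each message $(j,y)$ of the target overwrite a uniform cell of row $j$. The output is obtained from this table by adding the other reports and a fixed number of dummies in each dimension. So it suffices to analyze the table.

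Let $P_r$ be its law when only the first $r$ messages are written. Then $P_0$ does not depend on the target's input $x$. Condition on the first $r-1$ messages and their cells, and let $p_j\le1/D_r$ be the conditional law of $j_r$. It is supported on untouched rows. The conditional density of $P_r$ with respect to $P_{r-1}$ is $1+Z$, where
\[
Z=\sum_j\frac{p_j}m\sum_{i=1}^m\big(w_{x_j}(Y_{j,i})-1\big).
\]
Under $P_{r-1}$, the summands are independent, centered, and at most $(K-1)/(mD_r)$ in absolute value. Their total variance is at most $\chi\sum_jp_j^2/m\le\chi/(mD_r)$. Apply Lemma~\ref{lem:event} and average over the first $r-1$ messages and their cells. This gives \eqref{eq:step}, and Lemma~\ref{lem:chain}(a) finishes the proof.
\end{proof}

\begin{corollary}\label{cor:pad}
Let the rule be $D$-spread, and put $\mu=(\sqrt K-1)k/\sqrt{Dn_p}$. Suppose that
\[
n_p\ge\max\{4nk/D,\ 12\log(2d/\delta_c)\}\quad\text{and}\quad K(L+\mu^2)\le c\,(D-k+1)\,n_p.
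\]
Then the output of $\Sh_p$ is $(C(\mu\sqrt L+\mu^2),\delta_c)$-DP.
\end{corollary}
\begin{proof}
A user selects a given index with probability at most $1-\prod_r(1-1/D_r)=k/D$. So the expected load of a dimension is at most $n_p/4$. With $m=\lceil n_p/2\rceil$, Chernoff's bound gives $\delta_o\le de^{-n_p/12}\le\delta_c/2$.

If $Ku\le mD_k/36$, then \eqref{eq:w} gives $t_r\le3(\sqrt K-1)\sqrt{u/(mD_r)}\le1/2$. Moreover, $\sum_rD_r^{-1/2}\le2(\sqrt D-\sqrt{D-k})\le2k/\sqrt D$, so $\sum_rt_r\le9\mu\sqrt u$. Choose $u$ as in Lemma~\ref{lem:chain}(b), with $C_0=9$ and $L+\log2$ in place of $L$. The hypothesis ensures $Ku\le mD_k/36$.
\end{proof}

Together, the two theorems give the double amplification bound for SS-Double.

\begin{corollary}\label{cor:double}
Let $k\le d/2$, $M=nk+dn_p$ and
\[
\mu=\frac{(\sqrt K-1)k}{\sqrt M}=\big(e^{\epsilon_l/(2\beta d)}-1\big)\,\beta\sqrt{\frac d{n_p+\beta n}}.
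\]
Suppose that $(L+\mu^2)\max\{K,k\}\le cM$, and that either $n_p<4\beta n$ or $n_p\ge12\log(2d/\delta_c)$. Then SS-Double is $(C(\mu\sqrt L+\mu^2),\delta_c)$-DP.
\end{corollary}
\begin{proof}
If $n_p<4\beta n$, then $nk\le M\le5nk$, and Theorem~\ref{thm:main} applies with $\Lambda=1$. Otherwise $dn_p\le M\le\frac54dn_p$, and Corollary~\ref{cor:pad} applies with $D=d$.
\end{proof}

\section{Limits of Double Amplification}
\paragraph{Intuition.}
Suppose all coordinates of the target change in the same direction. The analyzer can then pool the values of all relevant dimensions, without knowing which of them the target selected.

\paragraph{The Bound of FLAME.}
Theorems 3 and 4 of \cite{flame} take a subsampling factor $\beta$ in each dimension and also compose over only $2\beta d$ dimensions. These two savings cannot both be had.

\begin{proposition}\label{prop:false}
Fix a randomizer whose output law depends on its input. For $n=n_p=N$, $k=N^4$ and $d=N^6$, SS-Double has neighboring datasets whose outputs are at total variation distance $1-O(1/N)$.
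\end{proposition}
\begin{proof}
Choose inputs $v,v'$ and a set $E$ with $\theta=\R(E|v)-\R(E|v')>0$. The other users hold $v$ in every coordinate. The target holds either $v$ everywhere or $v'$ everywhere. Since $n_p=n$, the output has exactly $dn_p$ values.

Given the index sets, the number of values in $E$ is a sum of $dn_p$ independent indicators, and its law does not depend on those sets. Its variance is at most $dn_p/4$, and its two means differ by $k\theta$. By Chebyshev's inequality, the midpoint test errs with probability at most $dn_p/(k\theta)^2=1/(\theta^2N)$ on each dataset.
\end{proof}

For these parameters, with a fixed randomized response mechanism and fixed $\delta_c<1$, Theorems 3 and 4 of \cite{flame} give $\epsilon_c=O(N^{-1/2}\log N)$. So does \eqref{eq:flame}. This would bound the total variation distance by $\delta_c+o(1)$, which contradicts Proposition~\ref{prop:false}.

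\paragraph{A Matching Lower Bound.}
\begin{theorem}\label{thm:lower}
Let $K>1$, $k\le D\le d$ and $n_p\ge0$. Put $M=nk+Dn_p$ and $\mu=(\sqrt K-1)k/\sqrt M$. Suppose that $\delta_c\le c\min\{1,\mu^2\}$ and $K(L+\mu^2)\le cM$. Let every user select a uniform $k$-subset of $[D]$. There is an $\epsilon_{lk}$-LDP randomizer for which the output of $\Sh_p$ is $(\epsilon_c,\delta_c)$-DP only if
\[
\epsilon_c\ge c\,(\mu\sqrt L+\mu^2).
\]
\end{theorem}
\begin{proof}
Let $b=\lceil K\rceil$, $p=1/b$ and $\theta=(K-1)/(K+b-1)$. On input $v\in[b]$, the randomizer returns $v$ with probability $\theta$ and a uniform element of $[b]$ otherwise. On one further input $*$, it always returns a uniform element. It is $\epsilon_{lk}$-LDP, and its blanket is uniform.

The other users hold $*$ everywhere. The target holds $1$ everywhere (law $P$) or $*$ everywhere (law $Q$). The first $D$ dimensions contain at most $M$ values. Add uniform values until there are exactly $M$, and let $N$ count the ones. Under $Q$, $N\sim\mathrm{Bin}(M,p)$. Under $P$, $N=F+\mathrm{Bin}(M-F,p)$ with $F\sim\mathrm{Bin}(k,\theta)$.

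Put $\nu=Mp$, $\Delta=k\theta$ and $\mu_0=\Delta/\sqrt\nu$. Since $K\le b\le K+1$, we have $\mu/2\le\mu_0\le3\mu$. By taking $c$ small, we may assume that $L$ and $\nu/(L+\mu_0^2)$ exceed any given constant.

\emph{Case 1: $\mu_0\le\sqrt L/40$.} Let $z=\sqrt{\nu L/18}$. Then $4(1+\Delta)\le z\le\nu/2$ and $z^2\ge64\nu$. For an integer $t\in[\nu+z,M]$,
\[
\frac{P(N=t)}{Q(N=t)}=\E\prod_{i=0}^{F-1}\frac{(t-i)_+}{(M-i)p}\ \ge\ \E\Big[\one_{F\le z/2}\Big(1+\frac z{2\nu}\Big)^F\Big].
\]
Markov's inequality gives $\Pr[F>z/2]\le2\Delta/z\le1/2$. Since $\E F^2\le\Delta(1+\Delta)$, we also have $\E[F\one_{F\le z/2}]\ge\Delta-2\E F^2/z\ge\Delta/2$. By Jensen's inequality given $F\le z/2$, the logarithm of the ratio is at least
\[
\log\Big(1-\frac{2\Delta}z\Big)+\frac\Delta2\log\Big(1+\frac z{2\nu}\Big)\ge-\frac{4\Delta}z+\frac{\Delta z}{8\nu}\ge\frac{\Delta z}{16\nu}=\frac{\mu_0\sqrt L}{16\sqrt{18}}=:\ell .
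\]

We use the reverse Chernoff bound of \cite{ky}: if $0<p,\xi\le1/2$ and $\xi^2Mp\ge3$, then $\Pr[\mathrm{Bin}(M,p)\ge(1+\xi)Mp]\ge e^{-9\xi^2Mp}$. For $A=\{N\ge\nu+z\}$ it gives $Q(A)\ge\sqrt{\delta_c}$. If $\epsilon_c\le\ell/2$, then
\[
P(A)-e^{\epsilon_c}Q(A)\ge(e^\ell-e^{\ell/2})\sqrt{\delta_c}\ge\tfrac\ell2\sqrt{\delta_c}>\delta_c,
\]
where the last step uses $\delta_c\le c\mu^2$. Hence $\epsilon_c>\ell/2$. This suffices because $\mu\le\sqrt L$.

\emph{Case 2: $\mu_0>\sqrt L/40$.} Now $\mu_0$ exceeds any given constant, and $\Delta\le\nu$. Under $P$, the count $N$ is a sum of independent indicators with mean in $[\nu+\Delta/2,\,2\nu]$. Let $A=\{N\ge\nu+\Delta/4\}$. Chebyshev's inequality gives $P(A)\ge1-32/\mu_0^2\ge3/4$, and Chernoff's bound gives $Q(A)\le e^{-\mu_0^2/48}$. As $\delta_c\le1/4$, we get $\epsilon_c\ge\mu_0^2/48-\log2\ge\mu_0^2/96$. This suffices because $\sqrt L<40\mu_0$.
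\end{proof}

With $D=d$, Theorem~\ref{thm:lower} matches Corollary~\ref{cor:double}, including the case $n_p=0$. For general $D$, it matches Corollary~\ref{cor:pad}. Its selection rule is what rTop-$k$ does when the first $D$ coordinates are the largest for all users, and for $D=k$ it is Top-$k$. Under the hypotheses of both results, Top-$k$ selection thus has worst-case scale $\mu=(\sqrt K-1)\sqrt{k/n_p}$. This is $\sqrt{d/k}$ times the scale of uniform sampling with the same padding.

\section{Evaluations}
\paragraph{The Setting of FLAME.}
The experiments in \cite{flame} use $d=7850$, $n=1000$, $k=157$ and $n/n_p=3$, with the Laplace mechanism at $\epsilon_{lk}=0.5$. We take $n_p=333$. Here $\gamma=e^{-1/4}$, so \eqref{eq:w} gives $\chi<0.063$.

Apply Theorem~\ref{thm:pad} with $D=d$, $m=270$ and $u=8.7$. The expected load of a dimension is below $20$, so Chernoff's bound gives $\delta_o\le7850\,e^{-20}(20e/64)^{64}<10^{-9}$. Also $t_r<7.28\times10^{-4}$ for all $r$. Hence SS-Double is $(0.23,\,5\times10^{-6})$-DP. This proves, and slightly improves, the value $0.24$ reported in \cite{flame}. The calculation does not extend to SS-Topk.

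\paragraph{The Leading Constant.}
Consider binary randomized response with output probabilities $(1\pm\theta)/2$, so that $\chi=\theta^2$, and uniform selection from $[D]$. Fix $n$. Let $n_p\to\infty$, $k/D\to0$ and $2k\theta/\sqrt{Dn_p}\to\mu_*>0$. With $m=n_p-n+1$ we have $\delta_o=0$, and the bound of Theorem~\ref{thm:pad} tends to $\mu_*\sqrt{2u}$. As $\delta_c\to0$, this limit is $(1+o(1))\mu_*\sqrt{2L}$.

Conversely, let all inputs be constant vectors and let the target flip every bit. By the central limit theorem, the standardized count of ones in the first $D$ dimensions converges to two unit-variance Gaussians at distance $\mu_*$. This pair requires $\epsilon_c\ge(1-o(1))\mu_*\sqrt{2L}$ \cite{bw}. So the leading constant of Theorem~\ref{thm:pad} cannot be improved.

\section{Conclusion}
Double amplification holds without dummy padding, and its scale is determined by the total number of messages. With padding, the same bound applies to any selection rule once $d$ is replaced by the pool size $D$. We have not optimized the dependence on $\Lambda$ in Theorem~\ref{thm:main}. Our results concern one round of aggregation, and we make no new claim about training accuracy.

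\section{Related Works}
\paragraph{Shuffle Model.}
The blanket, and the view of a likelihood ratio as an average over messages, are due to Balle et al.\ \cite{blanket}. Theorem~\ref{thm:pad} combines that view with group privacy. Feldman, McMillan and Talwar \cite{clones} obtained the optimal single-message order. Wang et al.\ \cite{wang} refined such bounds and applied them to multi-message protocols with blanket messages. Takagi and Liew \cite{takagi} study single-message vector mean estimation. Our exchange identity adapts the antisymmetric functions of Stein's method of exchangeable pairs \cite{stein,chatterjee}.

\paragraph{Sparsified FL in the Shuffle Model.}
Chen et al.\ \cite{chen} and Girgis and Diggavi \cite{girgis} reach near-optimal mean estimation error with protocols whose messages are independent given the input. Asi et al.\ \cite{asi} study how many messages this requires. The scale $\sqrt{k/n}$ is known for such protocols, and we claim no new minimax rate. Theorem~\ref{thm:main} establishes that scale for dependent messages with data-dependent indexes. Scott, Cormode and Maple \cite{scott} consider unpadded sampling without replacement, with a bound that grows as $\sqrt{d/n}$. Exponential-mechanism selection was used for locally private FL in \cite{fedsel}.

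\paragraph{Random Allocation and Dummies.}
Feldman and Shenfeld \cite{alloc} and Dong, Chen and \"Ozg\"ur \cite{dong} analyze uniform, data-independent allocation. Heavily padded SS-Double is such an allocation, so we regard the order of Corollary~\ref{cor:pad} at $D=d$ and large $n_p$ as implicit in \cite{alloc,clones}. Those results do not cover Theorem~\ref{thm:main} or the data-dependent rules of Theorem~\ref{thm:pad}. Feldman, McMillan and Talwar \cite{dummies} handle observable counts by adding a random number of dummies, for general per-step algorithms under add/remove adjacency. Theorem~\ref{thm:main} shows that shuffled LDP values need no dummies under replacement adjacency.

\section{Ethics Statement}
Privacy parameters computed from \eqref{eq:flame} can understate the true privacy loss, especially under Top-$k$ selection. Systems that rely on them should recompute their guarantees and check that the messages of a report are unlinked.

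\end{document}
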